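# ON LOCALLY RATE OPTIMAL INFERENCE FOR MIXING DISTRIBUTIONS AND DENSITIES IN POISSON AND OTHER DISCRETE EXPONENTIAL FAMILY MODELS

Claude

*Autonomous unpublished manuscript*

Counts are sampled from a mixture $\int f(x|\theta)\,dG(\theta)$, where $f(x|\theta)=C(\theta)q(x)\theta^x$ is known and $0\le\theta\le\theta^*<R=\liminf q(x)/q(x+1)$. Poisson mixtures ($R=\infty$) and negative binomial mixtures ($R=1$) are examples. Worst case rates for recovering $G$ are logarithmic and say little about a particular $G$. We show that the best accuracy available at $G$ can be both attained and certified, with no logarithmic loss, by procedures that do not know $G$. A minimum chi-square estimator, which needs no bandwidth or choice of series length, is locally minimax up to a constant for linear functionals, the Wasserstein and Kolmogorov distances, and weighted $L^p$ losses. For any bounded linear functional we construct a confidence interval with finite sample coverage. Its expected length at $G$ is within a constant factor of the least that any valid interval can have there. The results hold for the class of all mixing distributions and for the smoothness classes of Loh and Zhang. The optimality statements require $G$ to put mass above $\theta^{*2}/R$, which in the Poisson case excludes only the point mass at zero. The constants depend on this mass, but not on the sample size or the functional.

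Key words: Adaptation, confidence interval, discrete exponential family, John ellipsoid, local modulus of continuity, mixing density.

## 1 Introduction

Suppose that independent counts $X_1,X_2,\ldots$ have probability function

$$f(x;G)=\int_{[0,\theta^*]}f(x|\theta)\,dG(\theta),\qquad f(x|\theta)=C(\theta)q(x)\theta^x,\quad x=0,1,\ldots,\tag{1}$$

where $q(x)>0$ is known, $C$ is the normalizing factor and the mixing distribution $G$ is unknown. We assume throughout that

$$0<\theta^*<R:=\liminf_{x\to\infty}q(x)/q(x+1)\le\infty.\tag{2}$$

The density $g$ of $G$ has been estimated with Fourier kernels by Zhang (1995) and with orthogonal polynomials by Walter and Hamedani (1989). Loh and Zhang (1995) compared the two methods, both of which reach or nearly reach the logarithmic minimax rates. Hengartner (1997) and Roueff and Rydén (2005) sharpened the minimax theory, the latter obtaining asymptotic efficiency in the Poisson case.

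Loh and Zhang also found that these rates are a poor guide to what happens at a given $g$. They asked how large a sample is needed, proposed a rule for truncating the series, and suggested judging the result by how nearly it is a probability density. We take up the question behind all three points. How accurately can the particular $G$ at hand be determined, and can that accuracy be reached and reported without knowing $G$?

For linear functionals on convex models, worst case optimal procedures are known from Donoho (1994) and Juditsky and Nemirovski (2009). Cai and Low (2004) and Armstrong and Kolesár (2018) studied valid intervals that are made short on a chosen part of the model. Cai, Low and Xia (2013) asked for one interval that is nearly shortest at all points at once, and found one for monotone and for convex regression. General convex models have no such interval (see Remark 3).

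For mixtures, valid intervals have been given by Ignatiadis and Wager (2022) and by Basu, Brill and Yekutieli (2023). Zhang and Volgushev (2026) showed that the nonparametric maximum likelihood estimator adapts to finitely supported $G$. We know of no earlier result that gives optimality up to a constant at an arbitrary, possibly infinitely supported, mixing distribution.

We prove such a result, for estimation and for confidence intervals, when $G$ has mass above $\theta^{*2}/R$. Section 2 defines the benchmark and the classes and losses that we treat. Section 3 shows that a minimum chi-square estimator attains the benchmark and explains why it needs no truncation rule. Section 4 constructs the intervals. Section 5 shows that their length ranges from parametric to logarithmic as $G$ varies. The proofs are collected in the Appendix.

We write $P_G$ and $E_G$ for probability and expectation under (1), and abbreviate $E_G\chi(X_1)$ to $E_G\chi$. For a finite signed measure $\nu$, $f(x;\nu)$ is defined by (1). The Hellinger distance is given by $d^2(G,H)=\sum_x\{f(x;G)^{1/2}-f(x;H)^{1/2}\}^2$. The symbol $|\cdot|$ denotes Euclidean norm, operator norm or the length of an interval.

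## 2 The local modulus and stable classes

Let $\mathcal C$ be a known convex set of probability distributions on $[0,\theta^*]$. Let the loss be a seminorm $\|\cdot\|$, possibly infinite, on the finite signed measures. The *local modulus* at $G\in\mathcal C$ is the largest change that $n$ observations cannot reliably detect:

$$\omega_n(G)=\sup\{\|H-G\|:H\in\mathcal C,\ nd^2(G,H)\le1\}.\tag{3}$$

By a *functional* we mean a bounded affine map $L:\mathcal C\to\mathbb R$. We write $\omega_n(G;L)$ for (3) with $\|H-G\|=|L(H)-L(G)|$. Put
$$\mathcal N_n(G)=\{H\in\mathcal C:H\ge G/2,\ nd^2(G,H)\le1\}.$$
The following standard bounds apply even to procedures designed with $G$ in mind.

**Proposition 1** *Let $G\in\mathcal C$, and consider procedures based on at most $2n$ observations.*

*(a) Every estimator $\tilde G$ satisfies $\sup_{H\in\mathcal N_n(G)}E_H\|\tilde G-H\|\ge\omega_n(G)/32$.*

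*(b) If $0<\delta<1/2$ and an interval $I'$ covers $L(H)$ with probability at least $1-\delta$ for every $H\in\mathcal C$, then $E_G|I'|\ge(1-2\delta)^3\omega_n(G;L)/16$.*

Our upper bounds need a compatibility with multiplication by $\theta$. Let $S\nu$ be the measure $(\theta/\theta^*)\,d\nu(\theta)$. Fix integers $r_j\ge0$ and numbers $K_j\ge1$ with $K_j^{1/j}\to1$.

- The class $\mathcal C$ is *stable* if, for each $H\in\mathcal C$ and $j\ge1$, there is a subspace of signed measures of codimension at most $r_j$ on which $H\pm\nu\in\mathcal C$ implies $H\pm K_j^{-1}S^j\nu\in\mathcal C$.
- The loss is *stable* if, for each $j\ge1$, $\|S^j\nu\|\le K_j\|\nu\|$ on a subspace of codimension at most $r_j$.

We recall the classes of Loh and Zhang (1995). Let $w>0$ be a weight on $(0,\theta^*)$ with $w_0=C^2/w$ integrable, and let $p_0,p_1,\ldots$ be the orthonormal polynomials for $w_0$. The function $h=wg/C$ has coefficients $h_i=\int p_iCg\,d\theta$. For $\alpha,M>0$ and $m\ge1$, the class $\mathcal G(\alpha,m,M,w_0)$ consists of the probability densities $g$ with

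$$\int g^2w\,d\theta<\infty,\qquad\sum_{i\ge m}i^{2\alpha}h_i^2<M.\tag{4}$$

**Proposition 2** *The class of all distributions on $[0,\theta^*]$ and the classes $\mathcal G(\alpha,m,M,w_0)$ are stable. The following losses are stable for $1\le p\le\infty$:*

*(a) the loss defined by a functional $L$, with constants that do not depend on $L$;*

*(b) every weighted $L^p$ norm of the density;*

*(c) the $L^p$ norm of the distribution function, which gives the Wasserstein distance for $p=1$ and the Kolmogorov distance for $p=\infty$.*

The only condition on the true distribution is

$$G([\beta,\theta^*])\ge\eta\quad\text{for some }\eta>0\text{ and }\theta^{*2}/R<\beta\le\theta^*.\tag{5}$$

For Poisson mixtures, every $G$ except the point mass at zero satisfies (5) with some $\beta$ and $\eta$. None of our procedures uses $\beta$ or $\eta$.

From now on $K$ denotes a constant that depends only on $q,\theta^*,\beta,\eta$, the stability constants and any stated order of moments. In particular it does not depend on $n$, on $L$, or otherwise on $G$. We write $Z=O_*(1)$ if each moment of $|Z|$ is bounded by such a constant. Sums and products of $O_*(1)$ variables are again $O_*(1)$.

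## 3 Minimum chi-square estimators

Let $N_x$ be the number of $X_1,\ldots,X_n$ that equal $x$. Take any integer $D\ge0$ with

$$\sup_\theta\sum_{x>D}f(x|\theta)\le1/n.\tag{6}$$

One can take $D=O(\log n)$, and our bounds are the same for all larger $D$. Let $\hat G\in\mathcal C$ be a function of $N_0,\ldots,N_D$ that brings

$$\sum_{x=0}^D\frac{\{N_x-nf(x;H)\}^2}{N_x+1}\tag{7}$$

to within $1$ of its infimum over $H\in\mathcal C$. The estimator does not depend on the loss.

**Theorem 1** *Suppose that (2) holds, that $\mathcal C$ and $\|\cdot\|$ are stable, and that $G\in\mathcal C$ satisfies (5). Then for every $p\ge1$ and every $n$,*

$$\sup_{H\in\mathcal N_n(G)}\{E_H\|\hat G-H\|^p\}^{1/p}\le K\omega_n(G).$$

By Proposition 1, $\hat G$ is therefore locally minimax, up to a constant, for all the losses in Proposition 2. Over $\mathcal G(\alpha,m,M,w_0)$ it is a genuine probability density, and the theorem applies to the weighted $L^2$ loss used by Loh and Zhang.

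The next theorem describes how $\hat G$ behaves. Put $\mu_x=nf(x;G)$ and define vectors in $\mathbb R^{D+1}$ by

$$(A\nu)_x=\frac{nf(x;\nu)}{(\mu_x+1)^{1/2}},\qquad\xi_x=\frac{N_x-\mu_x}{(\mu_x+1)^{1/2}}.\tag{8}$$

Let $\mathcal X$ be the space of statistics $\chi(x)=c+\psi(x)$, where $c$ is a constant and $\psi(x)=0$ for $x>D$. For such $\chi$ put

$$\sigma(\chi)=\frac1n\Big\{\sum_x\psi(x)^2(\mu_x+1)\Big\}^{1/2},\qquad\hat\sigma(\chi)=\frac1n\Big\{\sum_x\psi(x)^2(N_x+1)\Big\}^{1/2}.\tag{9}$$

**Theorem 2** *Suppose that (2) holds, that $\mathcal C$ is stable, and that $G\in\mathcal C$ satisfies (5).*

*(a) There is a nonrandom orthogonal projection $\Pi$, depending on $G$ and $n$, such that*
$$|A(\hat G-G)-\Pi\xi|=O_*(1).$$

*(b) There is a random variable $T=O_*(1)$ such that, simultaneously for all $\chi\in\mathcal X$ with $E_H\chi\ge0$ for every $H\in\mathcal C$,*

$$|E_{\hat G}\chi-E_G\chi|\le\tfrac12E_G\chi+T\sigma(\chi).\tag{10}$$

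REMARK 1. By (a), $\hat G$ acts as an orthogonal series estimator whose basis and truncation point are adapted to $G$. The constraint $H\in\mathcal C$ makes both choices. The rank of $\Pi$ may grow with $n$, but the remainder stays bounded.

REMARK 2. The proof inscribes an extremal ellipsoid in the model, in the manner of John (1948). The usual volume criterion loses a power of the dimension, so we use one that is sensitive only to axes near the noise level. Multiplication by $\theta$ lengthens all but boundedly many axes. Hence the extremal ellipsoid has only boundedly many axes near that level. A related use of a shift to force decay of singular values appears in Beckermann and Townsend (2017).

## 4 Confidence intervals

Let $L$ be a functional, $0<\delta<1/2$ and $n\ge2$. We use $2n$ observations. The interval is computed as follows.

1. Obtain $\hat G$ and $\hat\sigma$ from $X_1,\ldots,X_n$.

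2. Among $\chi\in\mathcal X$ with $E_H\chi\ge L(H)$ for all $H\in\mathcal C$, let $\hat\chi_+$ minimize $E_{\hat G}\chi+\hat\sigma(\chi)$. Among those with $E_H\chi\le L(H)$ for all $H\in\mathcal C$, let $\hat\chi_-$ maximize $E_{\hat G}\chi-\hat\sigma(\chi)$. Let $\hat J$ be the first optimal value minus the second.

3. Let $\bar\chi_\pm$ and $V_\pm$ be the sample mean and unbiased sample variance of $\hat\chi_\pm(X_i)$, $n<i\le2n$. With $\lambda=\log(4/\delta)$, put

$$\rho_\pm=\Big(\frac{2\lambda V_\pm}{n}\Big)^{1/2}+\frac{7\lambda(\max\hat\chi_\pm-\min\hat\chi_\pm)}{3(n-1)},\qquad I=[\bar\chi_--\rho_-,\ \bar\chi_++\rho_+].\tag{11}$$

The problems in Step 2 are convex and have $D+2$ variables. They are feasible because $L$ is bounded, and their optima are attained by coercivity. An interval whose endpoints are reversed is empty.

The bounding statistics play the role of the one-sided polynomials of Chebyshev and Markov. Optimizing a linear statistic around a pilot estimate is also the plan of Ignatiadis and Wager (2022). What is new is the bound on the length.

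**Theorem 3** *Suppose that (2) holds and that $\mathcal C$ is convex.*

*(a) $P_G\{L(G)\in I\}\ge1-\delta$ for every $G\in\mathcal C$.*

*(b) If $\mathcal C$ is stable and $G\in\mathcal C$ satisfies (5), then*
$$E_G|I|\le K\log(4/\delta)\,\omega_n(G;L).$$
*Consequently, for every interval $I'$ that is based on the same observations and has coverage $1-\delta$ over $\mathcal C$,*
$$E_G|I|\le16K(1-2\delta)^{-3}\log(4/\delta)\,E_G|I'|.$$

*(c) Under the conditions of (b), there is a random variable $T=O_*(1)$ such that*
$$T^{-1}\omega_n(G;L)\le\hat J\le T\omega_n(G;L)$$
*simultaneously for all functionals $L$.*

Thus the attainable accuracy can itself be estimated within a constant factor. Also, no valid interval is shorter than $I$ by more than a constant factor, even if its kernel or truncation is chosen by someone who knows $G$.

Over the class of all distributions, $L$ may be $\int\ell\,dG$ for any bounded measurable $\ell$. The theorem also covers the mixing density at a point.

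**Corollary 1** *Suppose that (2) holds, $\mathcal C=\mathcal G(\alpha,m,M,w_0)$, $0<\theta_0<\theta^*$ and $\sum_{i\ge1}i^{-2\alpha}p_i(\theta_0)^2<\infty$. Then Theorems 1 and 3 apply to*
$$L(g)=g(\theta_0):=\frac{C(\theta_0)}{w(\theta_0)}\sum_ih_ip_i(\theta_0).$$
*The summability condition holds for Jacobi weights when $\alpha>1/2$.*

REMARK 3. Convexity alone does not give Theorem 3(b). Observe $N(\mu,I_k)$, let $a^2=(\log k)/2$, and consider the convex parameter set
$$\{(\mu,t):\mu_i\ge0,\ 0\le t\le1-\max_i\mu_i/a\}.$$
At $\mu=ae_i$, moving $\mu$ by at most $1$ allows only $t\le1/a$. At $\mu=0$, a valid interval for $t$ contains both $0$ and $1$ with probability at least $1-2\delta$. The average of the laws $N(ae_i,I_k)$ has chi-square divergence $(e^{a^2}-1)/k\to0$ from $N(0,I_k)$. So at some $ae_i$ the expected length exceeds the local modulus by a factor of order $(\log k)^{1/2}$.

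## 5 How the accuracy varies with the mixing distribution

The local modulus can be far smaller than its worst case value. The constants in the next proposition depend on $G$ and $\theta_0$.

**Proposition 3** *Suppose that (2) holds. Let $\mathcal C$ be the class of all distributions, $0<\theta_0<\theta^*$ and $L(G)=G([0,\theta_0])$.*

*(a) If $G$ has finite support not containing $\theta_0$, then $\omega_n(G;L)=O(n^{-1/2})$.*

*(b) If $\theta_0$ is outside the support of $G$ and $q(x)\ge c^{x+1}$ for some $c>0$, then $\omega_n(G;L)=O(n^{-\kappa})$ for some $\kappa>0$.*

*(c) If $G$ has a density bounded away from zero near $\theta_0$, then $\liminf(\log n)\,\omega_n(G;L)>0$.*

Under (5), the single interval (11) therefore has expected length $O(n^{-1/2})$ in case (a). For negative binomial mixtures it shrinks polynomially in case (b). In case (c) every valid interval shrinks at best logarithmically.

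We close with the limits of these results. The constant $K$ is not explicit, although the interval is. A smoothness class, if one is used, must be specified. The cases $\theta^*=R$ and $\theta^*=\infty$, which occur in the numerical examples of Loh and Zhang, are not covered. We do not know whether Theorem 3(b) holds without (5). In its absence we obtain the same bound with an extra factor $D+1$, which can be taken of order $\log n$; see the end of the proof of Theorem 3.

## 6 Appendix

PROOF OF PROPOSITION 1. Let $H\in\mathcal C$ and $H_t=G+t(H-G)$ for $0\le t\le1$. Convexity of $d^2$ gives $d^2(G,H_t)\le t\,d^2(G,H)$. For later use we note the consequence

$$\|H-G\|\le\max\{1,nd^2(G,H)\}\,\omega_n(G).\tag{12}$$

Now suppose that $nd^2(G,H)\le1$. The laws of $2n$ observations under $G$ and $H_t$ are within $(2t)^{1/2}$ in total variation.

For (a), take $t=1/8$. Then $H_t\in\mathcal N_n(G)$, and the risks at $G$ and $H_t$ add up to at least $\|H_t-G\|/2=\|H-G\|/16$.

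For (b), take $t=(1-2\delta)^2/8$. Under $G$, the interval contains both $L(G)$ and $L(H_t)$ with probability at least $(1-2\delta)/2$. In each case take the supremum over $H$. □

PROOF OF PROPOSITION 2. Linear functionals given on a subspace are extended arbitrarily to all finite signed measures.

If $H\pm\nu\ge0$, then $H\pm S^j\nu\ge0$. So for the class of all distributions it suffices to require that $S^j\nu$ have total mass zero. This is one linear condition.

For the class (4), put $\nu_i=\int p_iC\,d\nu$ and $\langle\nu,\nu'\rangle_*=\sum_{i\ge m}i^{2\alpha}\nu_i\nu_i'$, with seminorm $|\cdot|_*$. If $H\pm\nu$ belong to the class, the parallelogram law gives $|H|_*^2+|\nu|_*^2<M$.

In the basis $\{p_i\}$, the matrix of $S^j$ has entries bounded by $1$, and its $(i,l)$ entry vanishes for $|i-l|>j$. Also $i^\alpha\le(j+1)^\alpha l^\alpha$ when $1\le l$ and $i\le l+j$. Hence, if $\nu_0=\cdots=\nu_{m-1}=0$,
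$$|S^j\nu|_*\le K_j|\nu|_*,\qquad K_j=(2j+1)(j+1)^\alpha.$$
Require in addition that $\langle H,S^j\nu\rangle_*=0$ and that $S^j\nu$ have total mass zero. Then $H\pm K_j^{-1}S^j\nu$ are probability densities satisfying (4). We have imposed $m+2$ conditions.

For the loss (a), impose the single condition $L(S^j\nu)=0$, where $L$ now denotes the linear part. For (b), $S$ is a contraction. For (c), let $F$ be the distribution function of $\nu$. That of $S^j\nu$ is
$$(\theta/\theta^*)^jF(\theta)-\int_0^\theta F(s)\,d(s/\theta^*)^j,$$
whose $L^p$ norm is at most $(1+j)\|F\|_p$. □

The next four lemmas assume the conditions of Theorem 1. We may suppose that the class and the loss have the same stability constants.

**Lemma 1** *There are constants $x_0$, $\gamma<1$ and $\Lambda>1$, depending only on $q,\theta^*,\beta,\eta$, with the following properties.*

*(i) $f(x+1;H)\le\gamma f(x;H)$ for all $x\ge x_0$ and all distributions $H$.*

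*(ii) $|AS^j\nu|\ge\Lambda^j|A\nu|$ whenever $f(x;\nu)=0$ for all $x<x_0+j$.*

*(iii) If $nd^2(G,H)\le1$, then $|A(H-G)|\le\sqrt5$. If $|A(H-G)|\le1$, then $nd^2(G,H)\le K$.*

*Only (ii) uses (5).*

PROOF. Choose $R_1\in(\theta^*,R)$ and $\beta_1<\beta$ with $\Lambda^2:=\beta_1R_1/\theta^{*2}>1$. Put $\gamma=\theta^*/R_1$.

Let $m_x=\int\theta^xC\,dG$. By the Cauchy–Schwarz inequality, $b_x=m_{x+1}/m_x$ is nondecreasing. Since $C$ is decreasing,
$$b_x^x\ge m_x/m_0\ge\eta\beta^xC(\theta^*)/C(0).$$
So we can choose $x_0$ such that $a_x:=q(x)/q(x+1)\ge R_1$ and $b_x\ge\beta_1$ for all $x\ge x_0$. The first of these inequalities gives (i).

We have $f(x;S\nu)=a_xf(x+1;\nu)/\theta^*$. For $x\ge x_0$ we also have $\mu_{x+1}/\mu_x=b_x/a_x<1$, and hence $(\mu_{x+1}+1)/(\mu_x+1)\ge b_x/a_x$. Therefore
$$(AS\nu)_x^2\ge\frac{a_xb_x}{\theta^{*2}}(A\nu)_{x+1}^2\ge\Lambda^2(A\nu)_{x+1}^2,\qquad x_0\le x<D.$$
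Iterating $j$ times and summing over $x_0\le x\le D-j$ gives (ii).

For (iii), put $\mu_x'=nf(x;H)$. If $nd^2(G,H)\le1$, then
$$(\sqrt{\mu_x'}+\sqrt{\mu_x})^2\le(2\sqrt{\mu_x}+1)^2\le5(\mu_x+1),$$
which gives the first claim.

Conversely, suppose that $|A(H-G)|\le1$. The cells $x\le D$ with $\mu_x\ge1$ contribute at most $2$ to $nd^2(G,H)$. A cell $x\le D$ with $\mu_x<1$ has $\mu_x+\mu_x'<4$. By (i), these cells contribute at most $4x_0+4/(1-\gamma)$. By (6), the cells $x>D$ contribute at most $2$. □

Put $\omega^\circ=\sup\{\|H-G\|:H\in\mathcal C,\ |A(H-G)|\le1\}$. By convexity, Lemma 1(iii) and (12),

$$\|H-G\|\le\max\{1,|A(H-G)|\}\,\omega^\circ\quad(H\in\mathcal C),\qquad\omega^\circ\le K\omega_n(G).\tag{13}$$

Let $\Gamma$ be the diagonal matrix with entries $\Gamma_x=(\mu_x+1)/(N_x+1)$, and let $\mathrm{Id}$ be the identity matrix.

**Lemma 2** *For every nonrandom vector $u$ with $|u|\le1$ and every nonrandom orthogonal projection $\Pi$, the variables*
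$$\langle u,\xi\rangle,\qquad|\Gamma|,\qquad|\Gamma^{-1}|,\qquad|(\Gamma-\mathrm{Id})(\mathrm{Id}-\Pi)\xi|$$
*are $O_*(1)$.*

PROOF. The variable $\langle u,\xi\rangle$ is a sum of independent centered terms, each bounded by $2$, with total variance at most $1$. So Bernstein's inequality bounds its moments.

For $p\ge2$, Rosenthal's inequality gives $E|N_x-\mu_x|^p\le K(\mu_x+\mu_x^{p/2})$. Also $P(N_x<\mu_x/2)\le e^{-\mu_x/8}$. On this last event $|\Gamma_x-1|\le\mu_x$, and off it $N_x+1\ge(\mu_x+1)/2$. Hence
$$E|\Gamma_x-1|^p+E|\Gamma_x^{-1}-1|^p\le K\min(\mu_x,\mu_x^{-p/2}).$$
By Lemma 1(i), $\mu_x$ decreases at least geometrically for $x\ge x_0$. Thus
$$\sum_x(E|\Gamma_x^{\pm1}-1|^p)^{2/p}\le K.$$
Minkowski's inequality now shows that $\sum_x(\Gamma_x^{\pm1}-1)^2=O_*(1)$, which bounds $|\Gamma|$ and $|\Gamma^{-1}|$.

Each coordinate of $(\mathrm{Id}-\Pi)\xi$ has the form $\langle u,\xi\rangle$ with $|u|\le1$. The last claim follows from the same sum, by Minkowski's and Hölder's inequalities. □

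We now construct the ellipsoid. Let $\mathcal K$ be the closure of $\{A(H-G):H\in\mathcal C\}$. It is compact and convex and contains $0$. Let $U$ be a linear map from $\mathbb R^{D+1}$ to signed measures. Call the pair $(H,U)$ *admissible* if

$$|A(H-G)|\le1,\qquad H+Uz\in\mathcal C\ \text{ and }\ \|Uz\|\le\omega^\circ\quad\text{for all }|z|\le1.$$

Let $\mathcal A$ be the closure of the set of pairs $(A(H-G),AU)$ with $(H,U)$ admissible. It is nonempty, compact and convex. It is unchanged when the matrix is multiplied on the right by an orthogonal matrix.

For a matrix $B$ with singular values $s_1(B)\ge s_2(B)\ge\cdots$, define

$$\Phi(B)=\sum_i\varphi(s_i(B)),\qquad\varphi(s)=\frac{\sqrt s}{1+\sqrt s}.$$

Let $(y_0,B)$ maximize $\Phi$ over $\mathcal A$. By polar decomposition we may take $B$ symmetric and nonnegative definite. Let $s_i$ be its positive eigenvalues and $e_i$ corresponding orthonormal eigenvectors. Let $\mathcal E$ be their span, and put $\kappa_i=\min(s_i,1/s_i)^{1/2}$. Functions of $B$ are taken on $\mathcal E$.

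**Lemma 3** *There is a constant $r\le K$ such that:*

*(i) $|y_0|\le1$, and $y_0+Bz\in\mathcal K$ for all $|z|\le1$;*

*(ii) $\sum_i\kappa_i\le8r$;*

*(iii) $\mathcal K\subset\mathcal E$, and $|\varphi'(B)y|\le4r\max(1,|y|)$ for all $y\in\mathcal K$.*

PROOF. Part (i) is immediate from the definition of $\mathcal A$.

For (ii), choose $j$ with $\Lambda^j/K_j\ge4$ and put $r=2r_j+x_0+j$. Let $(H,U)$ be admissible. Consider the vectors $z$ such that $Uz$ lies in both stability subspaces and $f(x;Uz)=0$ for $x<x_0+j$. They form a subspace of codimension at most $r$. Let $Q$ be the orthogonal projection onto it, and put $U'=K_j^{-1}S^jUQ$.

By stability, $(H,U')$ is admissible. By Lemma 1(ii), $|AU'z|\ge4|AUz|$ on the range of $Q$. The Courant–Fischer theorem gives $s_i(AU')\ge4s_{i+r}(AU)$. Since $0\le\varphi\le1$,
$$\Phi(B)\ge\Phi(AU')\ge\Phi(4AU)-r.$$
Letting $AU\to B$ yields $\sum_i\{\varphi(4s_i)-\varphi(s_i)\}\le r$. Now
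$$\varphi(4s)-\varphi(s)=\frac{\sqrt s}{(1+\sqrt s)(1+2\sqrt s)}\ge\frac{\sqrt s}{2(1+\sqrt s)^2}=s\varphi'(s)\ge\frac{\min(s,1/s)^{1/2}}8.$$
This proves (ii), and also

$$\sum_is_i\varphi'(s_i)\le r.\tag{14}$$

For (iii), let $e$ be a unit vector, and let $H_1,H_2\in\mathcal C$ satisfy $|A(H_k-G)|\le1$ for $k=1,2$. The pair with center $(H_1+H_2)/2$ and map $z\mapsto\langle e,z\rangle(H_1-H_2)/2$ is admissible.

Take $y\in\mathcal K$ with $|y|\le1$, and put $a=(y-y_0)/2$. Passing to limits shows that $((y+y_0)/2,\ ae^T)\in\mathcal A$. By convexity of $\mathcal A$, the matrices $B_t=(1-t)B+t\,ae^T$ satisfy
$$\Phi(B_t)\le\Phi(B),\qquad0\le t\le1.$$

Suppose that $a\notin\mathcal E$, and choose $e$ in the kernel of $B$. Then $B_tB_t^T=(1-t)^2B^2+t^2aa^T$. This matrix dominates $(1-t)^2B^2$, and for $t\le1/2$ it also dominates $t^2(B^2+aa^T)$. So the first $\dim\mathcal E$ singular values of $B_t$ are at least $(1-t)s_i$, and the next is at least $ct$ for some $c>0$. Hence $\Phi(B_t)\ge\Phi(B)-O(t)+\varphi(ct)$. This exceeds $\Phi(B)$ for small $t$, a contradiction.

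Therefore $a\in\mathcal E$. Taking $y=0$ gives $y_0\in\mathcal E$, and then scaling gives $\mathcal K\subset\mathcal E$.

Now choose $e\in\mathcal E$. As $B$ is nonsingular on $\mathcal E$, we may differentiate the trace function $\Phi(B_t)$ at $t=0$. This gives
$$\langle\varphi'(B)a,e\rangle-\sum_is_i\varphi'(s_i)\le0.$$
By (14), $|\varphi'(B)(y-y_0)|\le2r$. The same bound holds for $y=0$, so $|\varphi'(B)y|\le4r$. A point of $\mathcal K$ with $|y|>1$ is handled by applying this to $y/|y|$. □

Define
$$\Xi^2=\sum_i\kappa_i\langle\xi,e_i\rangle^2,\qquad\tau=1+4\Xi^2.$$
By Lemmas 2 and 3(ii) and Minkowski's inequality, $\Xi$ and $\tau$ are $O_*(1)$. Let $\Pi$ and $\Pi'$ be the projections onto the spans of the $e_i$ with $s_i\ge1$ and with $s_i\ge\tau$ respectively. The projection $\Pi$ is nonrandom. With $z=B^{-1}\Pi'\xi$,

$$|z|^2\le\tau^{-3/2}\Xi^2\le\tfrac14,\qquad|(\Pi-\Pi')\xi|^2\le\tau^{1/2}\Xi^2.\tag{15}$$

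In particular, by Lemma 3(i),

$$y_0+t\,\Pi'\xi\in\mathcal K\qquad\text{for all }|t|\le2.\tag{16}$$

**Lemma 4** *Let $\hat y=A(\hat G-G)$ and $v=\hat y-y_0-\Pi'\xi$. Then $|v|=O_*(1)$.*

PROOF. The criterion (7) equals $\langle\Gamma(\xi-y),\xi-y\rangle$ with $y=A(H-G)$. Compare $\hat y$ with the point $y_0+\Pi'\xi\in\mathcal K$. Writing $\zeta=\xi-\Pi'\xi$, we get
$$\langle\Gamma v,v\rangle\le1+2\langle\Gamma(\zeta-y_0),v\rangle,$$
and therefore

$$|v|^2/|\Gamma^{-1}|\le1+2\langle\zeta,v\rangle+2\{|(\Gamma-\mathrm{Id})\zeta|+|\Gamma|\}\,|v|.\tag{17}$$

Since $\zeta=(\mathrm{Id}-\Pi)\xi+(\Pi-\Pi')\xi$, Lemma 2 and (15) show that the term in braces is $O_*(1)$.

It remains to bound $\langle\zeta,v\rangle$. By (16), the point
$$y_0+v/2=\{\hat y+(y_0-\Pi'\xi)\}/2$$
lies in $\mathcal K$. Applying Lemma 3(iii) to this point and to $y_0$ gives
$$v\in\mathcal E,\qquad|\varphi'(B)v|\le4r(|v|+4).$$
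For $s_i<\tau$ we have $\varphi'(s_i)^{-2}=4s_i(1+\sqrt{s_i})^4\le64\tau^{7/2}\kappa_i$. So by the Cauchy–Schwarz inequality,
$$\langle\zeta,v\rangle=\sum_{s_i<\tau}\langle\xi,e_i\rangle\langle v,e_i\rangle\le32r\,\tau^{7/4}\,\Xi\,(|v|+4).$$
Thus (17) gives $|v|^2\le Z(1+|v|)$ with $Z=O_*(1)$. It follows that $|v|\le Z+1$. □

PROOF OF THEOREM 1. Choose an admissible pair $(H_0,U)$ with $|A(H_0-G)-y_0|\le1$ and $|AU-B|\le1$. With $z$ as in (15), the distribution
$$\bar H=(\hat G+H_0-Uz)/2$$
belongs to $\mathcal C$. Moreover $A(\bar H-G)$ is within $1$ of $y_0+v/2$, so its norm is at most $2+|v|/2$. We have
$$\hat G-G=2(\bar H-G)-(H_0-G)+Uz.$$
By (13) and admissibility, $\|\hat G-G\|\le(6+|v|)\,\omega^\circ$. Lemma 4 and (13) now give the required bound at $G$.

Every $H\in\mathcal N_n(G)$ satisfies (5) with $\eta/2$ in place of $\eta$. By the triangle inequality for $d$ and (12), it also satisfies $\omega_n(H)\le5\omega_n(G)$. Applying the bound just proved at $H$ completes the proof. □

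PROOF OF THEOREM 2. Apply the lemmas with the zero seminorm. Part (a) follows from Lemma 4, (15) and the identity
$$\hat y-\Pi\xi=y_0+v-(\Pi-\Pi')\xi.$$

For $\chi=c+\psi\in\mathcal X$, put $u_x=\psi(x)(\mu_x+1)^{1/2}/n$. Then

$$E_H\chi=E_G\chi+\langle u,A(H-G)\rangle,\qquad|u|=\sigma(\chi).\tag{18}$$

Under the hypothesis of (b), the function $y\mapsto E_G\chi+\langle u,y\rangle$ is nonnegative on $\mathcal K$. Evaluating it at the points $y_0\pm2\Pi'\xi$, which lie in $\mathcal K$ by (16), gives
$$2|\langle u,\Pi'\xi\rangle|\le E_G\chi+|u|.$$
Hence $|\langle u,\hat y\rangle|\le\frac12E_G\chi+(\frac32+|v|)|u|$. This is (10) with $T=\frac32+|v|$. □

PROOF OF THEOREM 3. We use Theorem 4 of Maurer and Pontil (2009). It states that for $n\ge2$ independent, identically distributed variables in $[0,1]$ with unbiased sample variance $V$, with probability at least $1-\epsilon$ the expectation exceeds the sample mean by at most
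$$\{2V\log(2/\epsilon)/n\}^{1/2}+\frac{7\log(2/\epsilon)}{3(n-1)}.$$
Condition on $X_1,\ldots,X_n$, and apply this with $\epsilon=\delta/2$ to rescaled versions of $\hat\chi_+$ and $-\hat\chi_-$. Since $E_G\hat\chi_-\le L(G)\le E_G\hat\chi_+$, part (a) follows.

Call a pair $(\chi_+,\chi_-)$ in $\mathcal X$ *feasible* if $E_H\chi_-\le L(H)\le E_H\chi_+$ for all $H\in\mathcal C$. Put
$$J(\chi_+,\chi_-)=E_G(\chi_+-\chi_-)+\sigma(\chi_+)+\sigma(\chi_-).$$
We first show that

$$\omega_n(G;L)/\sqrt5\le\inf_{\text{feasible}}J\le K\omega_n(G;L).\tag{19}$$

If $nd^2(G,H)\le1$, then (18) and Lemma 1(iii) give
$$L(H)-L(G)\le E_H\chi_+-E_G\chi_-\le E_G(\chi_+-\chi_-)+\sqrt5\,\sigma(\chi_+).$$
A similar bound holds for $L(G)-L(H)$. This proves the left inequality, for any value of $D$.

For the right inequality we use the duality familiar from Donoho (1994). Let $\omega^\circ$ be defined with the loss given by $L$. The convex sets
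$$\{(A(H-G),s):H\in\mathcal C,\ s\le L(H)-L(G)\}\qquad\text{and}\qquad\{(y,s):|y|<1,\ s>\omega^\circ\}$$
are disjoint, so a hyperplane separates them. It cannot be vertical, because the first set contains $(0,0)$ and the second projects onto a neighborhood of $y=0$. Hence there are $u$ and $c_0$ with
$$L(H)-L(G)\le c_0+\langle u,A(H-G)\rangle\quad(H\in\mathcal C),\qquad c_0+|u|\le\omega^\circ.$$
By (18), this defines $\chi_+$ with $E_H\chi_+\ge L(H)$ on $\mathcal C$ and $E_G\chi_+-L(G)+\sigma(\chi_+)\le\omega^\circ$. The same argument for $-L$ defines $\chi_-$. Thus $\inf J\le2\omega^\circ$, and (13) gives (19).

Let $J'$ be defined like $J$, with $\hat G$ and $\hat\sigma$ in place of $G$ and $\sigma$. Step 2 minimizes $J'$, and the minimum is $\hat J$. For any feasible pair, (10) applies to $\chi_+-\chi_-$. Also
$$|\Gamma|^{-1/2}\sigma\le\hat\sigma\le|\Gamma^{-1}|^{1/2}\sigma.$$
So there is $T'=O_*(1)$, not depending on $L$, such that

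$$J/T'\le J'\le T'J\qquad\text{for all feasible pairs.}\tag{20}$$

Together with (19), this proves (c). It also gives
$$J(\hat\chi_+,\hat\chi_-)\le T'\hat J\le KT'^2\omega_n(G;L).$$

For $\chi\in\mathcal X$ we have $\mathrm{Var}_G(\chi)/n\le\sigma^2(\chi)$ and $\max\chi-\min\chi\le2n\sigma(\chi)$. Conditionally on $X_1,\ldots,X_n$, the expectation of $\rho_\pm$ is therefore at most $11\lambda\sigma(\hat\chi_\pm)$. The conditional expectation of the positive part of $\bar\chi_+-\bar\chi_-$ is at most $J(\hat\chi_+,\hat\chi_-)$. Hence
$$E_G|I|\le12\lambda\,E_GJ(\hat\chi_+,\hat\chi_-)\le K\lambda\,\omega_n(G;L).$$
With Proposition 1(b), this proves (b).

Finally, suppose that (5) is dropped. Lemma 1(i), Lemma 1(iii), Lemma 2 and (19) remain valid. Comparing $\hat G$ with $G$ in (7) gives $|\hat y|\le O_*(1)(1+|\xi|)$, and Lemma 2 gives $|\xi|=(D+1)^{1/2}O_*(1)$. By (18), (20) then holds with $T'=(D+1)^{1/2}O_*(1)$. This yields the weaker bound mentioned in Section 5. □

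PROOF OF COROLLARY 1. For a probability density $g$, $|h_i|\le\max|p_iC|$, which bounds the terms with $i<m$. The remaining terms are bounded by (4) and the Cauchy–Schwarz inequality. So $L$ is a functional. The orthonormal Jacobi polynomials are bounded at each interior point, uniformly in the degree; see Szegö (1975), Theorem 8.21.8. □

PROOF OF PROPOSITION 3. Let $\ell$ be the indicator of $[0,\theta_0]$. For a polynomial $P(\theta)=\sum_xa_x\theta^x$, the statistic $a_x/q(x)$ has expectation $C(\theta)P(\theta)$ under $f(\cdot|\theta)$. We use the left inequality in (19), with $D$ as large as needed.

(a) Let $\pi$ be the monic polynomial whose zeros are the atoms of $G$. Let $P$ be a polynomial that matches $\ell/C$ and its derivative at these atoms. Then $|\ell/C-P|\le c\pi^2$ on $[0,\theta^*]$ for some $c$. The polynomials $P\pm c\pi^2$ give a fixed feasible pair with $E_G(\chi_+-\chi_-)=0$. Hence $J=O(n^{-1/2})$.

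(b) Let $F_k(\theta)$ be the probability that a binomial $(k,\theta/\theta^*)$ variable is at most $k\theta_0/\theta^*$. Put $y=(\theta-\theta_0)^2/\theta^{*2}$. By Hoeffding's inequality,
$$|F_k-\ell|\le e^{-2ky}\le W_k:=(1-y/2)^k.$$
Let $\epsilon_k=\sup_\theta\sum_{x>k}f(x|\theta)$, which decreases geometrically. Take the statistics associated with the polynomials $(F_k\pm W_k)\sum_{x\le k}q(x)\theta^x$, and add the constants $\pm2\epsilon_k$. The resulting pair is feasible.

On the support of $G$, $W_k$ is exponentially small in $k$. The polynomials have degree at most $3k$ and coefficients that grow at most exponentially in $k$. By the lower bound on $q$,
$$J=O(e^{-c_1k}+e^{c_2k}n^{-1/2})$$
for some $c_1,c_2>0$. Take $k$ to be a small multiple of $\log n$.

(c) On an interval centered at $\theta_0$, $G$ dominates $c\,d\theta/C(\theta)$ for some $c>0$. In this part of $G$, replace $d\theta$ by the Gauss–Legendre rule with $k$ nodes, where $k$ is odd, $k>D$ and $k=O(\log n)$. The cell probabilities for $x\le D$ are unchanged. By (6), the new measure has mass $1+O(1/n)$, and after normalization it is a distribution $H$ with $nd^2(G,H)=O(1)$.

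The central weight of the rule is at least a constant times $1/k$, because the orthonormal Legendre polynomials are bounded at the center. So $H$ has an atom of at least that order at $\theta_0$. Moving this atom slightly to the right changes $L$ by its mass and keeps $nd^2=O(1)$. By (12), $\omega_n(G;L)$ is at least a constant times $1/k$. □
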